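# The Error Floor of Geometric Guidance in Diffusion Models: Sharp Bounds without Log-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric guidance steers an unconditional diffusion model toward a class by penalizing the distance to the class's subspace. Zhan, Li and Sugiyama (2026) bounded its Wasserstein error for two orthogonal, strongly log-concave classes. Their bound contains a large constant floor, and they conjectured that some floor is unavoidable. In this work, we prove an error bound for arbitrary bounded data whose target class lies in a subspace, without log-concavity, orthogonality or mollification. The floor is explicit, and the remaining constants are polynomial rather than exponential. For a centered sub-Gaussian target of dimension $d$ and prior weight $w\le 1/2$, with the other classes orthogonal to it and at distance $\Delta$, the Hellinger floor is $O(\sqrt d\log(1/w)/\Delta^2)$. On truncated Gaussian targets we prove a matching lower bound, valid for every guidance term normal to the subspace. In particular, for two orthogonal truncated Gaussian classes of dimension $d$, the Wasserstein floor has exact order $d^{-1/2}$.

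## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) are usually made conditional by adding a guidance term, multiplied by a scale $\eta$, to the sampling dynamics (Dhariwal & Nichol, 2021; Ho & Salimans, 2022). A basic question is how far the guided output lies from the conditional distribution.

Zhan et al. (2026) studied this question for a target distribution $\mu$ supported on a subspace $\mathcal M$. They introduced the geometric guidance term $-\eta Px$, where $P$ projects onto $\mathcal M^\perp$. Their main result (Theorem 11) bounds the error of the generated distribution $\tilde p$ by

$$\mathcal W_1(\tilde p,\mu)\le O(e^{-T}+\delta^{1/2}+\sigma+\eta^{-1})+\tilde C, \tag{1}$$

where $T$ is the time horizon, $\delta$ is the early-stopping time and $\sigma$ is a mollification width.

This bound leaves three issues open. First, it needs two orthogonal, strongly log-concave classes and a condition that confines the data to a ball of radius $2\sigma$ (Appendix E). Second, its constants are large. By their Equation (34) and Remark D.1, both $\tilde C$ and the coefficient of $\eta^{-1}$ exceed $e^{T/(2\delta)}$. Moreover, $\tilde C$ contains the summand $(1-w)\mathbb E_\mu|X|$, where $w$ is the weight of the target class. This summand is comparable to the size of the data. Third, they conjecture in Remark D.1 that a floor is inherent to the model, but give no lower bound.

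In this work, we address all three issues. Our contributions are:

1. We prove Hellinger and Wasserstein bounds for arbitrary bounded data with an explicit floor (Theorem 4). The coefficient of $\eta^{-1}$ is independent of $T$ and polynomial in $1/\delta$. For separated classes it is also independent of $\delta$.
2. We estimate the floor for orthogonal classes (Theorem 6) and non-orthogonal classes (Theorem 9). For truncated Gaussian classes of dimension $d$ it decays like $d^{-1/2}$, whereas $(1-w)\mathbb E_\mu|X|$ grows like $d^{1/2}$.
3. We prove a matching lower bound for every guidance term normal to $\mathcal M$ (Theorem 7). This confirms that the floor cannot be removed in general.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 identifies the source of the floor. Section 5 states the main results, Section 6 treats non-orthogonal classes, and Section 7 concludes. Appendix A collects notation.

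## 2 Related Works

**Convergence analysis:** Huang et al. (2024) bounded the total variation error of probability flow ODEs by integrating a source term along characteristics. Li et al. (2024) tracked density ratios until a trajectory leaves a good set. We use both ideas, applied to square roots of densities as in Hellinger–Kantorovich geometry (Liero et al., 2018). To handle the stiff guidance term, we use the invariant-cone argument familiar from the theory of slow manifolds (Fenichel, 1979).

**Geometric structure:** Chen et al. (2023) decomposed the score of data on a subspace into tangential and normal parts. Biroli et al. (2024) and Iguchi & Fearnhead (2026) showed that unguided trajectories commit to a cluster at a small signal-to-noise ratio in high dimension. A similar mechanism makes our floor small.

**Conditional generation:** Chidambaram et al. (2024), Wu et al. (2024) and Cao et al. (2026) analyzed probabilistic guidance. Pavasovic et al. (2025) found that its distortion disappears in a high-dimensional limit. Skreta et al. (2025) and Jiang & Ma (2026) expressed its bias through a Feynman–Kac term, and Proposition 2 is the analogous identity for a slice of the density.

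For stochastic samplers under linear observations, Liang et al. (2024) bounded the bias caused by a mismatched score. Aghapour et al. (2026) located this bias in the tangential directions and bounded it by a conditional mutual information. Those results concern different dynamics. For geometric guidance, (1) is the only earlier distributional bound we know.

## 3 Background

### 3.1 Data Distribution

Let $\mathcal M\subset\mathbb R^D$ be a subspace of dimension $1\le d<D$. Let $Q$ be the orthogonal projection onto $\mathcal M$, and let $P=I-Q$.

**Assumption I.** *The data distribution is $\mathbb P_X=w\mu+(1-w)\nu$ with $0<w<1$, $\mu(\mathcal M)=1$ and $\nu(\mathcal M)=0$. It is supported in $\{|x|\le R\}$ for some $R\ge1$.*

Here $\mu$ is the target and $\nu$ collects all other classes. Neither needs a density. Assumption I is in force throughout. It is implied by the hypotheses of (1); see Appendix E.

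### 3.2 Geometric Guidance Model

Let $p_t$ be the density of $e^{-t}X+\sqrt{1-e^{-2t}}\,\xi_D$, where $X\sim\mathbb P_X$ and $\xi_D\sim\mathcal N(0,I_D)$ are independent. Fix $T\ge1$, $0<\delta\le1/3$ and $\eta>0$. The model of Zhan et al. (2026) is

$$\frac{d}{dt}\tilde X_t=\tilde X_t+\nabla\log p_{T-t}(\tilde X_t)-\eta P\tilde X_t,\qquad \tilde X_0\sim\mathcal N(0,I_D). \tag{$*$}$$

We write $\tilde p$ for the law of $\tilde X_{T-\delta}$. We use the score of the data itself, and Appendix E transfers the main bound to the mollified score.

Let $\xi$ be a standard Gaussian vector on $\mathcal M$, with density $\varphi$. For an independent $X\sim\mu$, let $r_a$ be the density of $aX+\xi$, and let $\mu_\delta$ be the law of $e^{-\delta}X+\sqrt{1-e^{-2\delta}}\,\xi$.

## 4 Geometric Interpretation of the Error Floor

### 4.1 Normalized Dynamics

For $a>0$ and $u\in\mathbb R^D$, let $\langle\cdot\rangle_{a,u}$ denote expectation under the posterior proportional to $e^{a\,u\cdot x-a^2|x|^2/2}\,\mathbb P_X(dx)$. Define

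$$m_a(u)=\langle X\rangle_{a,u},\qquad \varepsilon_a(u)=\langle \mathbf 1_{X\notin\mathcal M}\rangle_{a,u},\qquad a_t=(e^{2t}-1)^{-1/2}.$$

Note that $a_T<1<a_\delta$. We write $u=(z,y)\in\mathcal M\times\mathcal M^\perp$, and a dot denotes $d/da$.

**Lemma 1.** *In the variables $a=a_{T-t}$ and $u_a=\sqrt{1+a^2}\,\tilde X_t$, the model $(*)$ is*

$$\dot z=Qm_a(u),\qquad \dot y=Pm_a(u)-\kappa(a)y,\qquad \kappa(a)=\frac{\eta}{a(1+a^2)}. \tag{2}$$

*It starts at $a=a_T$ from $(z_0,y_0)\sim\mathcal N(0,(1+a_T^2)I_D)$. Moreover, $k(a):=\int_{a_T}^a\kappa=\eta t$.*

*Proof.* Tweedie's formula gives $\nabla\log p_{T-t}(\tilde X_t)=\sqrt{1+a^2}\,(am_a(u)-u)$. Since $da/dt=a(1+a^2)$,

$$\frac{du}{dt}=a^2u+u+(1+a^2)(am_a-u)-\eta Pu=a(1+a^2)m_a-\eta Pu.\qquad\square$$

### 4.2 Slice Density

Strong guidance holds $y$ near zero, so $z$ approximately follows the field $v_a(z)=Qm_a(z,0)$. We therefore consider the normalized restriction of the noisy density to $\mathcal M$:

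$$q_a(z)=\int\varphi(z-aQx)\,\mathbb P_a(dx),\qquad \mathbb P_a(dx)\propto e^{-a^2|Px|^2/2}\,\mathbb P_X(dx).$$

We write $\mathbb E_a$ for expectation under the probability measure $\mathbb P_a$. The other classes have total weight $\theta(a)$ under $\mathbb P_a$, where

$$\rho(a)=\mathbb E_\nu e^{-a^2|PX|^2/2},\qquad \theta(a)=\frac{(1-w)\rho(a)}{w+(1-w)\rho(a)}.$$

Thus $q_a$ approaches the noisy target $r_a$ as $a\to\infty$. However, the field $v_a$ does not in general transport $q_a$ exactly.

**Proposition 2.** *We have $\nabla\log q_a=av_a-z$ and*

$$\partial_aq_a+\operatorname{div}(q_av_a)=-g_aq_a,\qquad g_a(z)=a\big(\langle|PX|^2\rangle_{a,(z,0)}-\mathbb E_a|PX|^2\big).$$

*Proof.* The measure $\varphi(z-aQx)\mathbb P_a(dx)/q_a(z)$ is the posterior at $(z,0)$. Differentiating $q_a$ in $z$ gives the first identity. When we differentiate in $a$, the factor $\varphi(z-aQx)$ contributes $-\operatorname{div}(q_av_a)$, and $\mathbb P_a$ contributes $-g_aq_a$. $\square$

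Let $H(p,p')=\|\sqrt p-\sqrt{p'}\|_{L^2}$ be the Hellinger distance.

**Definition 1** (Error floor).

$$\mathfrak F_\delta=\frac12\int_0^{a_\delta}\|g_a\|_{L^2(q_a)}\,da+H(q_{a_\delta},r_{a_\delta}).$$

The floor does not depend on $\eta$ or $T$. By convexity of $H^2$, its last term is at most $\sqrt{2\theta(a_\delta)}$, which tends to zero with $\delta$.

## 5 Main Results: Analysis of the Error Floor

### 5.1 Estimating Target Data Manifold

We begin with an elementary estimate. It gives Theorem 10 of Zhan et al. (2026) with the exponential constant replaced by $R/(2\delta)$.

**Proposition 3.** $\mathbb E|P\tilde X_{T-\delta}|\le\sqrt{D-d}\,e^{-\eta(T-\delta)}+R/(2\eta\delta)$.

*Proof.* Since $|m_a|\le R$ and $\kappa$ is decreasing, variation of constants in (2) gives

$$|z_a|\le|z_0|+aR,\qquad |y_a|\le|y_0|e^{-k(a)}+R\min\{a,1/\kappa(a)\}. \tag{3}$$

Divide by $\sqrt{1+a_\delta^2}$ and use $a_\delta\sqrt{1+a_\delta^2}=1/(2\sinh\delta)$. $\square$

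### 5.2 Distance to Target Distribution

Define

$$\bar\theta(a)=\min\{1,\rho(a/\sqrt2)/w\},\qquad \Gamma_\delta=1+\int_1^{a_\delta}a^5\,\bar\theta(a)^{1/2}\,da.$$

Let $S^2$ be the supremum of $\operatorname{Var}_\mu h$ over all 1-Lipschitz functions $h$. We always have $\theta\le\bar\theta$, $\Gamma_\delta\le\delta^{-3}$ and $S\le R$. Below, $C$ and $c$ denote positive absolute constants.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds under Assumption I for all $T\ge1$, $0<\delta\le1/3$ and $\eta>0$. With*

$$\mathcal E=\mathfrak F_\delta+(R+\sqrt d)\,e^{-T}+\frac{CR^2(R^2+D)\,\Gamma_\delta}{\eta},$$

*we have*

*(a)* $H(Q_\#\tilde p,\mu_\delta)\le\mathcal E$;

*(b)* $\mathbb P\big(|P\tilde X_{T-\delta}|>\sqrt{2\delta}\big)\le\mathcal E^2$;

*(c)* $\mathcal W_1(\tilde p,\mu)\le2S\mathcal E+4R\mathcal E^2+C\sqrt{d\delta}+R\delta$.

*Proof sketch.* We fix $y_0$ and truncate the drift contributed by $\nu$ wherever it could overcome the guidance. The drift contributed by $\mu$ is monotone, so the truncated flow keeps $y$ a Lipschitz function of $z$. We then compare the square root of the density of $z$ with $\sqrt{q_a}$ along trajectories. Proposition 2 produces the floor, and the other source terms total $O(1/\eta)$. The same comparison bounds the mass affected by the truncation. Appendix B gives the full proof.

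### 5.3 Size of the Error Floor

The next assumption measures how far the other classes lie from $\mathcal M$. Put $\ell=\log(2/w)$.

**Assumption II.** *For some $\Delta>0$ and $n\ge\max\{24,\ell\}$, we have $\rho(a)\le2(1+a^2\Delta^2/n)^{-n/2}$ for all $a>0$.*

*Remark* 1. Assumption II holds if $|PX|\ge\Delta$ almost surely under $\nu$. It also allows the supports of the classes to meet. Let $\gamma_d$ denote the standard Gaussian on a $d$-dimensional subspace, conditioned on $|x|\le2\sqrt d$. This event has probability at least $3/4$. Hence, if $\nu$ is a mixture of copies of $\gamma_d$ in $\mathcal M^\perp$, then $\rho(a)\le\frac43(1+a^2)^{-d/2}$.

**Lemma 5.** *Under Assumption II, $\bar\theta(a)\le\min\{1,(a_*/a)^{24}\}$ for some $a_*$ with $a_*^2\le C\ell/\Delta^2$. In particular, $\Gamma_\delta\le C(1+\ell/\Delta^2)^3$ for every $\delta$.*

*Proof.* The bound in Assumption II is decreasing in $n$, so we may take $n=\max\{24,\ell\}\le35\ell$. Then $\rho(a/\sqrt2)/w\le(2e^2n/(a^2\Delta^2))^{n/2}$. Take $a_*^2=2e^2n/\Delta^2$ and integrate. $\square$

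**Theorem 6.** *Suppose that $\nu$ is supported in $\mathcal M^\perp$. Let $\mu$ be $s$-sub-Gaussian with mean $\bar x$ and $\mathbb E_\mu|X|^2=\mathfrak m^2$. Put $\lambda=\int_0^\infty a\sqrt{\theta(a)}\,da$, and suppose $\lambda<\infty$. Then, for every $\delta$,*

$$\mathfrak F_\delta\le\frac{\pi}{\sqrt2}\big(|\bar x|\sqrt\lambda+s\,\mathfrak m\,\lambda\big).$$

*In particular, Assumption II gives*

$$\mathfrak F_\delta\le C\Big(\frac{|\bar x|\sqrt\ell}{\Delta}+\frac{s\,\mathfrak m\,\ell}{\Delta^2}\Big).$$

The proof is in Appendix C. One can always take $s=R$, and $s=1$ is valid for $\gamma_d$.

*Remark* 2. The bound compares two scales. The other classes disappear from the slice when $a^2$ reaches $\ell/\Delta^2$. A centered target cannot be distinguished from pure noise until $a^2$ reaches $1/(s\mathfrak m)$. The floor is small when the first event happens well before the second.

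### 5.4 Lower Bound for Normal Guidance

A *normal guidance* is any process with values in $\mathcal M^\perp$ and integrable paths that replaces $-\eta P\tilde X_t$ in $(*)$. This includes every scale, every schedule $\eta(t)$ and nonlinear feedback.

**Theorem 7.** *Let $w\le1/2$. Let $\mu$ be rotation invariant on $\mathcal M$, supported in $\{|x|\le2\sqrt d\}$, with $\mathbb E_\mu|X|^2\ge d/4$. Let $\nu$ be centered and supported in $\mathcal M^\perp$, with $\mathbb E_\nu|X|^2\le\Delta^2$. Put*

$$\mathfrak L=\min\{1,\sqrt d\log(1/w)/\Delta^2\}.$$

*Then every normal guidance satisfies*

$$\operatorname{TV}(Q_\#\tilde p,\mu_\delta)\ge c\,\mathfrak L-3\sqrt d\,e^{-T}.$$

*If, in addition, $|X|$ has a density bounded by $B$ under $\mu$, then*

$$\liminf_{T\to\infty,\ \delta\to0}\ \inf_{\text{normal guidance}}\mathcal W_1(\tilde p,\mu)\ge c\,\mathfrak L/B.$$

The proof is in Appendix D. Together, the upper and lower bounds determine the order of the floor.

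**Corollary 8.** *Let $\mu=\gamma_d$.*

*(a) Let $w\le1/2$, and let $\nu$ be a centered law on the sphere of radius $\Delta$ in $\mathcal M^\perp$. As $T,\eta\to\infty$, all limit points of the total variation and Hellinger distances between $Q_\#\tilde p$ and $\mu_\delta$ lie in $[c\mathfrak L,C\mathfrak L]$.*

*(b) Let the data consist of $K\ge2$ equally likely copies of $\gamma_d$, all except $\mu$ lying in $\mathcal M^\perp$. Suppose $d\ge\max\{24,\log 2K\}$. If $T\ge\log d$, $\delta\le d^{-2}$ and $\eta\ge d^{3/2}D$, then*

$$\mathcal W_1(\tilde p,\mu)\le C\log^2K/\sqrt d.$$

*As $T\to\infty$ and $\delta\to0$, no normal guidance achieves an error below $c\min\{1,\log K/\sqrt d\}$.*

*Proof.* For $\gamma_d$ we have $\bar x=0$, $s=1$, $S\le1$ and $B\le C$ (Appendix A). Also $d\ge\mathfrak m^2\ge d\,\mathbb P(\chi^2_{d+2}\le4d)\ge d/4$, by Markov's inequality. Now apply Theorems 4, 6 and 7 and Lemma 5.

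In (b), take $R=2\sqrt d$ and $n=\Delta^2=d$. Then $\Gamma_\delta\le C$, and $\mathcal E\le C(\log K/\sqrt d+\sqrt d\,e^{-T}+dD/\eta)$. $\square$

## 6 Non-orthogonal Extension

Theorem 4 does not use orthogonality. The decay of the floor also persists without it.

**Theorem 9.** *Let $\mathbb P_X$ be a finite mixture of laws, each symmetric about the origin and $s^{-2}$-strongly log-concave on some subspace. Under Assumption II,*

$$\mathfrak F_\delta\le CsR^3\ell^2/\Delta^4+\sqrt{2\theta(a_\delta)}.$$

The proof is in Appendix C. For example, in Corollary 8(b), replace orthogonality by the angle condition $|Px|\ge\alpha|x|$ on the other subspaces. Assumption II then holds with $\Delta^2=\alpha^2d$, so

$$\limsup_{\delta\to0}\mathfrak F_\delta\le C\alpha^{-4}\log^2K/\sqrt d.$$

## 7 Conclusion

We bounded the error of geometric guidance for general bounded data and traced its floor to a source term in the evolution of the slice density. In general, no normal guidance removes this floor. For a fixed number of orthogonal truncated Gaussian classes, however, its exact order is only $d^{-1/2}$.

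**Limitations:** The results concern exact scores, continuous time and guidance toward a subspace. They do not cover the nonlinear guidance of Zhan et al. (2026). The upper bound need not be small when the target mean is comparable to $\Delta$. The Wasserstein bounds in Corollary 8(b) differ by a factor of $\log K$, and we have not optimized the coefficient of $\eta^{-1}$.

## A Notation

1. **Norms:** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_*$ is the nuclear norm. The symbol $Q_\#$ denotes push-forward by $Q$. The relation $\asymp$ means equality up to absolute constant factors.

2. **Distances:** For probability measures, $\operatorname{TV}\le H\le\min\{\sqrt2,\sqrt{\operatorname{KL}}\}$. On finite measures, $H$ is a metric. Its square is jointly convex, subadditive and non-increasing under push-forward.

3. **Concentration:** A law with mean $\bar x$ is *$s$-sub-Gaussian* if $\log\mathbb Ee^{v\cdot X}\le v\cdot\bar x+s^2|v|^2/2$ for all $v$.
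   - In the centered case, this is equivalent, up to an absolute factor in $s$, to $\mathbb Ee^{(v\cdot X)^2/s^2}\le2$ for all unit vectors $v$ (Vershynin, 2018, Proposition 2.5.2).
   - A density $e^{-U}$ is *$s^{-2}$-strongly log-concave* if $U-|x|^2/(2s^2)$ is convex, with the value $+\infty$ allowed. Such a law is $s$-sub-Gaussian and has $S\le s$ (Bobkov & Ledoux, 2000).

4. **Gaussian radius:** By Stirling's formula, the density of $|\xi|$ is at most $C$ everywhere and at least $c$ on $[\sqrt d,\sqrt d+1]$.

5. **Initialization:** Let $p$ be the law of $a_TX'+\xi$, where $X'\in\mathcal M$ is independent of $\xi$ and $|X'|\le R'$. Then $\operatorname{KL}(p\|\varphi)\le a_T^2R'^2/2$ and $\operatorname{KL}(\operatorname{Law}(z_0)\|\varphi)\le d\,a_T^4/4$. Hence, for $T\ge1$,
$$H(\operatorname{Law}(z_0),p)\le(R'+\sqrt d)e^{-T}. \tag{4}$$

## B Proof of Theorem 4

### B.1 Posterior Estimates

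Let $m^\mu$ and $m^\nu$ be the posterior means for the priors $\mu$ and $\nu$. The field $m^\mu$ depends only on $(a,z)$ and takes values in $\mathcal M$. Put

$$f=m-m^\mu=\varepsilon(m^\nu-m^\mu).$$

Define $\varepsilon_a^*(z)=\sup_{|y|\le1}\varepsilon_a(z,y)$ for $a>1$, and $\varepsilon^*_a=1$ for $a\le1$.

**Lemma B.1.**

*(i) We have $\nabla_z m^\mu\succeq0$ and*

$$|f|\le2R\varepsilon,\quad \|\nabla f\|\le5aR^2\varepsilon,\quad |\nabla\varepsilon|\le2aR\varepsilon,\quad |\partial_a\varepsilon|\le(2R|u|+aR^2)\varepsilon.$$

*(ii) We have $\|\nabla_yQm\|_*\le2aR^2\varepsilon$ and $|\nabla_y\operatorname{div}_zQm|\le4a^2R^3\varepsilon$.*

*(iii) For $a>1$ and $j\in\{0,1\}$, we have $\big\||z|^j\varepsilon^*_a\big\|_{L^2(q_a)}\le C(aR+\sqrt d)^j\,\bar\theta(a)^{1/2}$.*

*Proof.* Posterior expectations satisfy

$$\nabla_u\langle h\rangle=a\operatorname{Cov}(h,X),\qquad \partial_a\langle h\rangle=\operatorname{Cov}(h,\,u\cdot X-a|X|^2).$$

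(i) These identities give the bounds on $\varepsilon$. They also show that the Jacobians of $m^\mu$ and $m^\nu$ lie between $0$ and $aR^2I$. The product rule then bounds $\nabla f$.

(ii) Put $Z=QX-Qm$. Then $\nabla_yQm=a\langle Z(PX)^\top\rangle$ and $\operatorname{div}_zQm=a\langle|Z|^2\rangle$. Since $\langle Z\rangle=0$,

$$\nabla_y\operatorname{div}_zQm=a^2\big\langle(|Z|^2-\langle|Z|^2\rangle)PX\big\rangle.$$

Now use $|Z|\le2R$ and $\langle|PX|\rangle\le R\varepsilon$.

(iii) Let

$$N(z,y)=(1-w)\int\varphi(z-aQx)\,e^{a\,y\cdot Px-a^2|Px|^2/2}\,\nu(dx).$$

Then $\varepsilon=N/(wr_a+N)$ and $wq_a\le wr_a+N(z,0)$. Hence $wq_a\varepsilon\le N(z,y)+N(z,0)$. For $|y|\le1$, the exponent in $N$ is at most $1-a^2|Px|^2/4$. Therefore

$$q_a(\varepsilon_a^*)^2\le q_a\varepsilon_a^*\le\frac{2e}{w}\int\varphi(z-aQx)\,e^{-a^2|Px|^2/4}\,\nu(dx).$$

Integrating against $|z|^{2j}$ proves the claim when $\bar\theta<1$. When $\bar\theta=1$, use $\varepsilon^*\le1$ instead. $\square$

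### B.2 Proof of Parts (a) and (b)

We condition on $y_0$, which is independent of $z_0$. We will show that both $H(\operatorname{Law}(z_{a_\delta}\mid y_0),r_{a_\delta})$ and $\mathbb P(|y_{a_\delta}|>1\mid y_0)^{1/2}$ are at most

$$\mathfrak F_\delta+(R+\sqrt d)e^{-T}+CR^2(R+\sqrt d)(R+|y_0|)\Gamma_\delta/\eta. \tag{5}$$

Since $\mathbb E|y_0|^2\le2D$, the $L^2$ norm of (5) over $y_0$ is at most $\mathcal E$. Parts (a) and (b) then follow from convexity of $H^2$ and rescaling by $(1+a_\delta^2)^{-1/2}\le\sqrt{2\delta}$.

For $C$ large, (5) exceeds $\sqrt2$ whenever $\eta<1000R^2$ or $|y_0|>\eta/2$. Since $e^{k(1)}\ge e^{\eta/2}\ge\eta$, we may therefore assume

$$\eta\ge1000R^2,\qquad |y_0|e^{-k(1)}\le1/2. \tag{6}$$

**Step 1: Truncation.** Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$, vanishes on $[2,\infty)$ and satisfies $|\chi'|\le2$. Put

$$\Lambda(a)=400aR^2/\kappa(a),\qquad \hat f=\chi(\Lambda\varepsilon/2)f.$$

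The function $\Lambda$ is increasing, and $\Lambda<1$ on $(0,1]$ by (6). On the support of $\hat f$ we have $\varepsilon\le\min\{1,4/\Lambda\}$. Lemma B.1(i) therefore gives

$$\frac{|\hat f|}{\kappa}\le\min\Big\{\frac{2R}{\kappa},\frac1{50aR}\Big\}\le\frac12,\qquad \|\nabla\hat f\|\le21aR^2\min\Big\{1,\frac4\Lambda\Big\}\le L, \tag{7}$$

where $L=0.21\,\kappa\min\{1,\Lambda\}$. For the bound $1/2$, use the first entry of the minimum when $a\le1$ and the second when $a>1$.

In Steps 2–4, $(z_a,y_a)$ denotes the solution of the truncated system

$$\dot z=m^\mu+Q\hat f,\qquad \dot y=P\hat f-\kappa y.$$

It agrees with the solution of (2) for as long as $\Lambda\varepsilon<2$.

**Step 2: The truncated flow is a graph over $\mathcal M$.** Let $(\zeta,\upsilon)$ be the derivative of $(z_a,y_a)$ with respect to $z_0$ in a unit direction. Initially $\upsilon=0$. Since $\nabla_z m^\mu\succeq0$,

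$$\tfrac{d}{da}|\zeta|\ge-L(|\zeta|+|\upsilon|),\qquad \tfrac d{da}|\upsilon|\le-\kappa|\upsilon|+L(|\zeta|+|\upsilon|).$$

The ratio $\varrho=|\upsilon|/|\zeta|$ thus satisfies $\dot\varrho\le-\kappa\varrho+L(1+\varrho)^2$. The right side is negative when $\varrho=\min\{1,\Lambda\}$, and this barrier is nondecreasing. Below the barrier, $\frac d{da}|\zeta|\ge-2L|\zeta|$, so $\zeta$ cannot vanish. Hence $\varrho\le\min\{1,\Lambda\}$ throughout.

It follows that $\Phi_a:z_0\mapsto z_a$ is a local diffeomorphism. It moves points by a bounded amount, so it is proper. A proper local diffeomorphism of Euclidean space is a global diffeomorphism. Consequently $y_a=F_a(z_a)$ for a smooth map $F_a$. The bound on $\varrho$, together with (7) and variation of constants, gives

$$\|\nabla F_a\|\le\Lambda(a),\qquad |F_a|\le|y_0|e^{-k(a)}+\min\{2R/\kappa(a),1/2\}. \tag{8}$$

In particular, $|F_a|\le1$ for $a\ge1$. So, for every $a$, we have $\varepsilon\le\varepsilon^*$ on the segment from $(z,0)$ to $(z,F_a(z))$.

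**Step 3: Square-root densities.** Let $J_a=\det\nabla\Phi_a>0$, and define

$$\psi_a(z_0)=\chi\big(\Lambda(a)\varepsilon_a(z_a,y_a)\big)\sqrt{q_a(z_a)J_a(z_0)}.$$

Where $\Lambda\varepsilon\ge2$, we have $\partial_a\psi_a=0$. Elsewhere, $z_a$ has velocity $v_a+b_a$, where

$$b_a(z)=Qm_a(z,F_a(z))-Qm_a(z,0).$$

There, Liouville's formula and Proposition 2 give

$$\frac d{da}\log\big(q_a(z_a)J_a\big)=-g_a+\operatorname{div}b_a+b_a\cdot(av_a-z).$$

By Lemma B.1(ii) and (8),

$$|b_a|\le2aR^2\varepsilon^*|F_a|,\qquad |\operatorname{div}b_a|\le4a^2R^3\varepsilon^*|F_a|+2aR^2\varepsilon^*\Lambda.$$

The cutoff in $\psi_a$ varies only for $a>1$. In that range $|u|\le|z|+1$, $|\dot u|\le R+\kappa|F_a|$ and $\dot\Lambda/\Lambda\le4/a$. Lemma B.1(i) then gives

$$\Big|\frac d{da}\chi(\Lambda\varepsilon)\Big|\le2\Lambda\varepsilon^*\Big(\frac4a+2R(|z|+1)+3aR^2+2aR\kappa|F_a|\Big).$$

Substituting $\Lambda=400aR^2/\kappa$ and (8) into these estimates, we obtain

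$$|\partial_a\psi_a|\le\big(\tfrac12|g_a|+\mathcal R_a\big)(z_a)\sqrt{q_a(z_a)J_a}, \tag{9}$$

where

$$\mathcal R_a(z)=CaR^2\,\varepsilon_a^*(z)\,(aR+|z|)\big(|y_0|e^{-k(a)}+R/\kappa(a)\big).$$

**Step 4: Integration.** Let $\omega(a)=1$ for $a\le1$ and $\omega(a)=a^5\bar\theta(a)^{1/2}$ for $a>1$. Then $\int_0^{a_\delta}\omega=\Gamma_\delta$. Since $\bar\theta$ is nonincreasing, $\Gamma_\delta\ge a^6\bar\theta(a)^{1/2}/6$ for $1\le a\le a_\delta$. Thus $\omega\le6\Gamma_\delta$ on $(0,a_\delta]$.

Lemma B.1(iii) for $a>1$, and the second moment of $q_a$ for $a\le1$, give

$$\|\mathcal R_a\|_{L^2(q_a)}\le CR^2(R+\sqrt d)\,\frac{\omega(a)}{\eta}\,\big(|y_0|\kappa e^{-k}+R\big).$$

Because $\int\kappa e^{-k}\le1$, the integral of this bound over $[a_T,a_\delta]$ is at most the last term of (5).

Let $\psi_{\rm in}$ be the square root of the density of $z_0$, and put

$$V=|\psi_{\rm in}-\psi_{a_T}|+\int_{a_T}^{a_\delta}|\partial_a\psi_a|\,da.$$

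Note that $\psi_{a_T}=\sqrt{q_{a_T}}$. By (4), (9), Minkowski's inequality and the change of variables $z=\Phi_a(z_0)$,

$$\|V\|_{L^2(dz_0)}\le(R+\sqrt d)e^{-T}+\frac12\int_0^{a_\delta}\|g_a\|_{L^2(q_a)}\,da+\frac{CR^2(R+\sqrt d)(R+|y_0|)\Gamma_\delta}{\eta}. \tag{10}$$

**Step 5: Removing the truncation.** Let $\mathcal G$ be the set of $z_0$ whose truncated trajectory satisfies $\Lambda\varepsilon<2$ throughout.

On $\mathcal G$, the true and truncated trajectories coincide. There $|y_{a_\delta}|\le1$ and $|\psi_{\rm in}-\psi_{a_\delta}|\le V$. Off $\mathcal G$, the function $\psi_a$ vanishes for some $a$, so $\psi_{\rm in}+\psi_{a_\delta}\le V$. For the true flow, this gives

$$\mathbb P(|y_{a_\delta}|>1\mid y_0)\le\int_{\mathcal G^c}\psi_{\rm in}^2\le\|V\|_{L^2}^2.$$

Let $\pi$ be the true conditional law of $z_{a_\delta}$, and let $\pi'=(\Phi_{a_\delta})_\#(\psi_{a_\delta}^2\,dz_0)$. Split both measures according to whether $z_0\in\mathcal G$. Subadditivity of $H^2$ gives

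$$H^2(\pi,\pi')\le\int_{\mathcal G}(\psi_{\rm in}-\psi_{a_\delta})^2+\int_{\mathcal G^c}(\psi_{\rm in}^2+\psi_{a_\delta}^2)\le\|V\|_{L^2}^2.$$

The density of $\pi'$ is $\chi(\Lambda\varepsilon)^2q_{a_\delta}$, with $\varepsilon$ evaluated on the graph of $F_{a_\delta}$. Since $1-\chi(x)\le x$ for $x\ge0$,

$$H(\pi',q_{a_\delta})\le\Lambda(a_\delta)\|\varepsilon^*_{a_\delta}\|_{L^2(q_{a_\delta})}\le CR^2\Gamma_\delta/\eta.$$

Adding $H(q_{a_\delta},r_{a_\delta})$ and using (10) proves the bound (5). $\square$

### B.3 Proof of Part (c)

By (3), $|P\tilde X_{T-\delta}|\le|y_0|e^{-\eta/2}+R\le|y_0|/\eta+R$. Part (b) and the Cauchy–Schwarz inequality give

$$\mathbb E|P\tilde X_{T-\delta}|\le\sqrt{2\delta}+R\mathcal E^2+\sqrt{2D}\,\mathcal E/\eta\le\sqrt{2\delta}+2R\mathcal E^2.$$

Let $\Pi$ be the nearest-point projection onto the ball of radius $R$ in $\mathcal M$. It is 1-Lipschitz and fixes the support of $\mu$. By (3) and the definition of $\mu_\delta$,

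$$\mathbb E|Q\tilde X_{T-\delta}-\Pi Q\tilde X_{T-\delta}|\le2\sqrt{d\delta},\qquad \mathcal W_1(\Pi_\#\mu_\delta,\mu)\le R\delta+\sqrt{2d\delta}.$$

It remains to compare $\Pi_\#Q_\#\tilde p$ with $\Pi_\#\mu_\delta$. Let $h=h_0\circ\Pi$, where $h_0$ is 1-Lipschitz and is normalized so that $\mathbb E_{\mu_\delta}h=0$. Then $|h|\le2R$. Conditioning on $X$ and using the Gaussian Poincaré inequality gives $\operatorname{Var}_{\mu_\delta}h\le S^2+2\delta$.

Let $p$ and $p'$ be densities of $Q_\#\tilde p$ and $\mu_\delta$ with respect to a common measure, and write $H=H(p,p')$. Then

$$\int h(p-p')=\int h(\sqrt p-\sqrt{p'})^2+2\int h\sqrt{p'}(\sqrt p-\sqrt{p'})\le2RH^2+2(S+\sqrt{2\delta})H.$$

By part (a), $H\le\min\{\mathcal E,\sqrt2\}$. Kantorovich duality and the triangle inequality complete the proof. $\square$

## C Proofs of Theorems 6 and 9

**Lemma C.1.**

*(i) Let $X\in\mathcal M$ be $s$-sub-Gaussian with mean $\bar x$, and let $p$ be the density of $aX+\xi$. Then $H^2(p,\varphi)\le a^2|\bar x|^2+a^4s^2\,\mathbb E|X|^2/2$.*

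*(ii) For densities $p,p'$ and $0<\tau<1$,*

$$\int\frac{(p-p')^2}{\tau p+(1-\tau)p'}\le\frac{H^2(p,p')}{\tau(1-\tau)}.$$

*Proof.* (i) Let $X'$ be an independent copy of $X$. Then $(p/\varphi)(z)=\mathbb E_{X'}e^{az\cdot X'-a^2|X'|^2/2}$. Jensen's inequality in $\xi$ gives

$$\operatorname{KL}(p\|\varphi)\le\mathbb E_X\log\mathbb E_\xi\frac p\varphi(aX+\xi)=\mathbb E_X\log\mathbb E_{X'}e^{a^2X\cdot X'}.$$

Now apply the sub-Gaussian bound.

(ii) By Cauchy–Schwarz, $(\sqrt p+\sqrt{p'})^2\le(\tau p+(1-\tau)p')/(\tau(1-\tau))$. $\square$

*Proof of Theorem 6.* Orthogonality gives $q_a=(1-\theta)r_a+\theta\varphi$. Direct differentiation gives $-\dot\theta=a(1-\theta)\mathbb E_a|PX|^2$. Hence

$$g_aq_a=a\,\mathbb E_a|PX|^2\,(\varphi-q_a)=-\dot\theta\,(\varphi-r_a).$$

Put $\beta=\arcsin\sqrt\theta$ and $h(a)=a|\bar x|+a^2s\mathfrak m/\sqrt2$. Lemma C.1 yields

$$\tfrac12\|g_a\|_{L^2(q_a)}\le-\dot\beta\,H(r_a,\varphi)\le-\dot\beta\,h.$$

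Convexity yields $H(q_a,r_a)\le\sqrt\theta\,H(\varphi,r_a)\le\beta h$. Integrating by parts,

$$\mathfrak F_\delta\le\int_0^{a_\delta}\beta\,\dot h\,da\le\frac\pi2\int_0^\infty\sqrt\theta\,\big(|\bar x|+\sqrt2\,as\mathfrak m\big)\,da.$$

Since $\theta\le1$, we have $(\int_0^\infty\sqrt\theta)^2\le2\lambda$. This proves the first bound. Under Assumption II, Lemma 5 gives $\lambda\le C\ell/\Delta^2$, which proves the second. $\square$

*Proof of Theorem 9.* Multiplication by $e^{-a^2|Px|^2/2}$ preserves the symmetry and the strong log-concavity of each component. So $\mathbb P_a$ is symmetric and $s$-sub-Gaussian.

Given $X\sim\mathbb P_a$, draw $W\in\{0,1\}$ with success probability $|PX|^2/R^2$. Let $\tau_i=\mathbb P(W=i)$, so that $0<\tau_1\le\theta(a)$. Let $q^i$ be the conditional density of $aQX+\xi$ given $W=i$. Then

$$q_a=\tau_0q^0+\tau_1q^1,\qquad g_aq_a=aR^2\tau_0\tau_1(q^1-q^0).$$

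By Lemma C.1(ii), $\|g_a\|_{L^2(q_a)}\le aR^2\sqrt{\tau_0\tau_1}\,H(q^0,q^1)$.

Given $W=i$, the law of $X$ is symmetric, and $\mathbb E[e^{(v\cdot X)^2/(Cs)^2}\mid W=i]\le2/\tau_i$ for unit vectors $v$. Apply Jensen's inequality with exponent $1/\log_2(2/\tau_i)$. This shows that the conditional law is sub-Gaussian with constant $Cs\sqrt{\log(2/\tau_i)}\le Cs\tau_i^{-1/4}$.

Lemma C.1(i) now gives $H(q^i,\varphi)\le Ca^2sR\tau_i^{-1/4}$. Therefore

$$\|g_a\|_{L^2(q_a)}\le CsR^3a^3\theta(a)^{1/4}.$$

By Lemma 5, $\int_0^\infty a^3\theta^{1/4}\,da\le C\ell^2/\Delta^4$. Adding $H(q_{a_\delta},r_{a_\delta})\le\sqrt{2\theta(a_\delta)}$ completes the proof. $\square$

## D Proof of Theorem 7

A normal guidance leaves the first equation of (2) unchanged. Since $Qm^\nu=0$, that equation reads

$$\dot z=(1-\varepsilon_a(z,y))\,m_a^\mu(z).$$

By rotation invariance, $m_a^\mu(z)$ is a nonnegative multiple of $z$.

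**Step 1: Estimates on a shell.** Let $\Sigma=[\sqrt d,\sqrt d+1]$. We claim that, for $|z|\in\Sigma$ and $a^2\sqrt d\le1/10$,

$$\tfrac12\le r_a(z)/\varphi(z)\le2,\qquad |m_a^\mu(z)|\asymp a\sqrt d. \tag{11}$$

Let $\Omega$ be uniform on the unit sphere of $\mathbb R^d$, and put

$$A_d(x)=\frac d{dx}\log\mathbb Ee^{x\Omega_1}=\frac{I_{d/2}(x)}{I_{d/2-1}(x)},$$

where $I_j$ is the modified Bessel function. The recurrence $I_{j-1}=I_{j+1}+(2j/x)I_j$ gives $A_d=x/(d+xA_{d+2})$. Applying it twice yields

$$\frac xd\ge A_d(x)\ge\frac{x}{d+x^2/d}\ge\frac xd-\frac{x^3}{d^3}. \tag{12}$$

Under $\mu$, condition on $|X|=\varrho\le2\sqrt d$, and set $x=a\varrho|z|\le4ad$. The log-likelihood ratio of $z$ against $\varphi$ is $\int_0^xA_d-a^2\varrho^2/2$. By (12) and $0\le|z|^2-d\le3\sqrt d$, it lies in

$$[-64a^4d,\ 6a^2\sqrt d]\subset[-\log2,\log2].$$

This proves the first part of (11). It also shows that the posterior mean of $\varrho^2$ lies in $[d/16,4d]$.

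Finally, $|m^\mu_a(z)|$ is the posterior mean of $\varrho A_d(x)$. Since $x^2/d^2\le1.6$, (12) gives $x/(3d)\le A_d(x)\le x/d$. This proves the second part of (11).

**Step 2: The other class retains posterior mass.** Since $\nu$ is centered, Jensen's inequality gives, for every $y$,

$$\mathbb E_\nu e^{ay\cdot X-a^2|X|^2/2}\ge e^{-a^2\Delta^2/2}.$$

Let $b^2=\min\{c_0/\sqrt d,\ 2\log(1/w)/\Delta^2\}$, where $c_0\le1/10$ is chosen below. Then $b<1<a_\delta$. For $a\le b$ and $|z|\in\Sigma$, (11) gives

$$\varepsilon_a(z,y)\ge\frac{(1-w)w}{2w+(1-w)w}\ge\frac15\quad\text{for all }y. \tag{13}$$

**Step 3: Radial quantiles decrease.** Let $G_a(\varrho)=\int_{|z|\le\varrho}r_a$. The equation $\partial_ar_a+\operatorname{div}(r_am^\mu_a)=0$ gives $\partial_aG_a=-G_a'|m_a^\mu|$. Hence $U_a=G_a(|z_a|)$ satisfies

$$\dot U_a=-\varepsilon\,G_a'(|z_a|)\,|m_a^\mu(z_a)|\le0.$$

By (11), $G_a'|m_a^\mu|\asymp a\sqrt d$ on $\Sigma$ for $a\le b$. In particular, $|G_a-G_0|\le Cc_0$ there.

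Let $\mathcal I$ be the middle third of the interval $G_0(\Sigma)$, so that $|\mathcal I|\ge c$. For a small absolute $c_0$, we have $\mathcal I\subset G_a(\Sigma)$ for all $a\le b$. Together with (13), this gives

$$\dot U_a\le-ca\sqrt d\qquad\text{whenever }a\le b\text{ and }U_a\in\mathcal I. \tag{14}$$

Set $\tau=c_1b^2\sqrt d$, so that $\tau\asymp\mathfrak L$. Choose the absolute constant $c_1\le1$ so that $\tau\le|\mathcal I|/2$ and $\tau\le\int_{b/2}^bca\sqrt d\,da$.

If $a_T>b/2$, then $\tau\le3\sqrt de^{-T}$ and the total variation claim is trivial. So assume $a_T\le b/2$.

Let $\mathcal I'$ be the lower half of $\mathcal I$, and fix $x\in\mathcal I'$. We claim that $U_{a_T}\le x+\tau$ implies $U_b\le x$. Otherwise $U$ would stay in $(x,x+\tau]\subset\mathcal I$ on $[a_T,b]$. By (14) it would then decrease by at least $\tau$, a contradiction.

If $z_0$ had density $r_{a_T}$, then $U_{a_T}$ would be uniform on $[0,1]$. Using (4) with $R'=2\sqrt d$ and the monotonicity of $U$, we obtain

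$$\mathbb P(U_{a_\delta}\le x)\ge x+\tau-3\sqrt de^{-T}\qquad(x\in\mathcal I'). \tag{15}$$

The set $\{z:G_{a_\delta}(|z|)\le x\}$ has mass $x$ under $r_{a_\delta}$. This proves the total variation bound.

**Step 4: Wasserstein distance.** Let $G^\delta$ and $G^\mu$ be the distribution functions of the norm under $\mu_\delta$ and $\mu$. The map $x\mapsto|Qx|$ is 1-Lipschitz. On the line, $\mathcal W_1$ is the $L^1$ distance between distribution functions. So, for large $T$, (15) gives

$$\mathcal W_1(\tilde p,\mu_\delta)\ge(\tau-3\sqrt de^{-T})\operatorname{Leb}\{\varrho:G^\delta(\varrho)\in\mathcal I'\}.$$

As $\delta\to0$, we have $\mathcal W_1(\mu_\delta,\mu)\to0$ and $G^\delta\to G^\mu$ pointwise. Since $G^\mu$ is $B$-Lipschitz, Fatou's lemma shows that the lower limit of the Lebesgue measure above is at least $|\mathcal I'|/B$. None of these bounds depends on the guidance, which proves the second claim. $\square$

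## E Relation to the Mollified Model

**Assumptions.** Assumption III of Zhan et al. (2026) requires a finite uniform bound $M$ on the difference between the two mollified latent scores. As computed in the proof of their Proposition E.2, this difference equals $\sigma^{-2}(m_1(z),-m_2(z))$. Here $m_i$ is the posterior mean of the latent variable $Z_i$.

Take $z=tv$, with $v$ a unit vector in the $i$-th latent space. As $t\to\infty$, $v\cdot m_i(z)$ tends to the essential supremum of $v\cdot Z_i$. Hence $|Z_i|\le M\sigma^2$ almost surely. Their second class has a density on a subspace orthogonal to $\mathcal M$, so it gives $\mathcal M$ no mass. Our Assumption I follows.

Their Theorem 7, on which (1) rests, further requires $\sigma^2<4/M^2$. Under that condition, $|Z_i|<2\sigma$.

**Mollified score.** Let $\mathcal V$ be the sum of the class subspaces. Mollification adds Gaussian noise of variance $\sigma^2<1$ within $\mathcal V$. The noisy density then factorizes over $\mathcal V\oplus\mathcal V^\perp$, so the guided dynamics decouple. The $\mathcal V^\perp$ component decays at least as fast as $e^{-\eta t}$.

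Put $t_\sigma=-\frac12\log(1-\sigma^2)$. On $\mathcal V$, the mollified law at time $t$ equals the unmollified law at time $t+t_\sigma$ for the data $e^{t_\sigma}X$. If $\delta+t_\sigma\le1/3$, Theorem 4 therefore applies to these rescaled data, with parameters $T+t_\sigma$ and $\delta+t_\sigma$. Part (c), with $\mathcal E$, $S$ and $R$ taken for the rescaled problem, then holds for the mollified model with the additional term $C(\sigma\sqrt d+\sigma^2R+\sqrt D\,e^{-\eta/2})$.
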